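\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newtheorem{lemma}{Lemma}\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\title{How Far Can Coupled Frequencies Move?\\A Square-Root Law for Widely Spaced Lines with Random Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a trainable-frequency quantum model, $k$ prefactors position $3^k$ Fourier frequencies. An isolated frequency is drawn to its
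target from within one resolution step and stalls on a side lobe if it starts farther away. The sharing of prefactors among
frequencies has been regarded as a further constraint. We show that sharing can instead push this barrier far out, and we determine
how far. We study gradient flow on all prefactors, with unconstrained and optimally adapted amplitudes, for large $k$. The target
has $m$ lines, $k^{15}\le m\le1.5^k$, drawn in proportion to their redundancy from the spectrum of unknown prefactors, whose lines
are at least $m^2$ steps apart. Each target line has a random offset, uniform within half a step plus an arbitrarily small fixed
blur. With high probability, every start within Euclidean distance $c\sqrt{m/(\sqrt k+\ln m)}$ of the unknown prefactors converges
to a point at distance $o(1)$ from them, while a spurious local minimum lies within distance $Cm^{1/2}k^{-1/4}$. The reach is
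therefore $\Theta(m^{1/2}k^{-1/4})$ steps for $m\le e^{\sqrt k}$. For larger $m$ the same formula holds up to a factor
$O((\ln m)^{1/4})$, and at the top of the range the reach is exponential in the number of encoding gates. The offsets matter: without
them the reach is below two steps, although every start with each prefactor within half a step still succeeds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a circuit with angle encoding is a finite Fourier series~\citep{schuld}. If the prefactors of the encoding gates are
trained~\citep{jaderberg}, the frequencies of this series, called \emph{lines}, can move. \citet{poppel} asked how far. They proved
that an isolated complex line with best-response amplitude converges to its target from within one resolution step, and that from
farther away it stops on a side lobe of the overlap. For a real line they proved a reach of half a step.

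In a circuit, however, each prefactor moves two thirds of all lines. \citet{poppel} measure this coupling, interpret it as a
constraint, and leave its effect on convergence open. We study it in the regime of their propositions, where the lines are far apart
and interact essentially only through their prefactors. A prefactor then feels the sum of the pulls on many lines. Each pull has an
oscillating part, which creates the side lobes, and a much weaker part that always points to the target. In the sum the first part
can cancel while the second remains.

Our results concern gradient flow with best-response amplitudes, $k$ prefactors with $k$ large, and $m$ random target lines with
$k^{15}\le m\le1.5^k$, near a spectrum whose lines are at least $m^2$ steps apart (Section~\ref{sec:setting}). They hold with high
probability. The contributions are:
\begin{itemize}[leftmargin=1.2em,itemsep=2pt,topsep=3pt]
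\item \emph{A reach that grows with the number of lines} (Section~\ref{sec:reach}). If the target lines have uniform offsets with a
  small blur, the flow arrives from \emph{every} start within $c\sqrt{m/(\sqrt k+\ln m)}$ steps. In the limit of isolated lines, a
  model with independent frequencies keeps the reach of one step on the same targets.
\item \emph{A barrier at the same scale} (Section~\ref{sec:barrier}). For the same targets, an open set of starts within
  $Cm^{1/2}k^{-1/4}$ steps is trapped, at a fit with $R^2=O(k^{-1/2})$. The two bounds agree up to a constant for $m\le e^{\sqrt k}$
  and up to $O((\ln m)^{1/4})$ otherwise.
\item \emph{The role of the offsets} (Section~\ref{sec:exact}). Without offsets a trap lies within two steps, however many lines
  there are. Even then the flow arrives whenever each prefactor starts within half a step, which lets typical lines travel of order
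  $\sqrt k$ steps.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:theory} states the
results. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Related work}
\label{sec:related}

\paragraph{Encodings and trainable frequencies.} Exponentially growing prefactors were introduced by \citet{shin}, and
\citet{mhiri} relate the variance of a Fourier coefficient to the redundancy of its frequency. \citet{topel} proposes a spectral
homotopy against the trapping of trainable frequencies; we leave the loss and the flow unchanged. The closest work is that of
\citet{poppel}, from which we take the model, the terminology and the notion of reach. To our knowledge, no bound was known under
which the reach of shared prefactors grows with the number of target lines.

\paragraph{Line spectral estimation.} Eliminating the amplitudes by least squares is variable projection~\citep{golub}. Explicit
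basins for independent lines are given by \citet{traonmilin} and, for variable projection, by \citet{kalra}. These basins are local.
For an ideal low-pass kernel, the radius in the latter is at most of the order of one resolution step.

\paragraph{Landscapes of non-convex empirical risks.} Our loss reduces to a robust regression with an oscillating kernel.
\citet{mei} show that an empirical gradient in $k$ dimensions is uniformly within $O(\sqrt{k\ln m/m})$ of its mean. For robust
regression they deduce a unique local minimum in a ball of fixed radius; see also \citet{montanari}. We ask how fast this radius can
grow with $m$. Their additive error, compared with the mean gradient of our problem, would give a radius of order
$(m/(k\ln m))^{1/6}$.

\paragraph{Borrowed ideas.} Uniform noise of the width of one period cancels a periodic error on average, which is the principle of
dithering~\citep{schuchman}. Side lobes of relative size $m^{-1/2}$ are familiar from random antenna arrays~\citep{lo}. Treating
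arithmetically structured vectors separately, and using that there are few of them, follows the Littlewood--Offord approach to random
matrices~\citep{rudelson,tao}. The barrier uses the minoration theorem for Bernoulli processes~\citep{talagrand}.

\section{Model and problem setting}
\label{sec:setting}

\paragraph{Lines and loss.} The input window is $[-\pi,\pi]$, so that a resolution step is one frequency unit. We write
$\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f|^2dx$, $\sinc z=\sin z/z$, and $|\cdot|$ for the Euclidean norm. A model with prefactors
$\alpha\in\R^k$ has a line at $t\cdot\alpha$ for every vector of \emph{digits} $t\in\{-1,0,1\}^k$. For a real target $h$, the
best-response loss is
\[
  \ell^\ast(\alpha)=\min_{(c_t)}\Bigl\|h-\sum_{t\in\{-1,0,1\}^k}c_te^{i(t\cdot\alpha)x}\Bigr\|^2 .
\]
All $3^k$ lines take part, including mirror lines and the constant. The best fit is automatically real, and the model is not told
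which lines the target uses.

\paragraph{Targets.} Throughout, $k^{15}\le m\le1.5^k$. We fix a \emph{blur} $b\in(0,\frac12)$.

\begin{definition}[Random target]\label{def:target}
Let $\alpha^\ast\in\R^k$ be such that the $3^k$ numbers $t\cdot\alpha^\ast$ are pairwise at least $g=m^2$ apart. The target is
\[
  h(x)=\sum_{i=1}^m\sqrt{2a_i/m}\,\cos(\omega_ix+\vartheta_i),\qquad\omega_i=t_i\cdot\alpha^\ast-\xi_i .
\]
The phases $\vartheta_i$ are arbitrary. The following variables are all independent, with laws that do not depend on $i$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item Each coordinate of $t_i$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.
\item The \emph{offset} $\xi_i$ is the sum of two independent variables, uniform on $[-\frac12,\frac12]$ and on $[-b,b]$.
\item The weight $a_i$ lies in $[0,3]$ and has mean $1$.
\end{enumerate}
\end{definition}

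\noindent By (i), a line with $z$ zero digits is drawn with probability proportional to its redundancy $2^z$. Apart from the blur,
(ii) is the offset law in Section~6.1 of \citet{poppel}. After normalisation, (iii) covers both their equal and their random
amplitudes.

\paragraph{Training.} Put $\Delta=\alpha-\alpha^\ast$ and $\Gamma(\Delta)=\|h\|^2-\ell^\ast(\alpha^\ast+\Delta)$. We call $\Gamma$ the
\emph{gain}. Gradient flow on the loss is $\dot\Delta=\nabla\Gamma(\Delta)$. Model line $t_i$ lies $t_i\cdot\Delta+\xi_i$ steps from
its target line. Since $\E(t\cdot\Delta)^2=|\Delta|^2/2$, the norm $|\Delta|$ also measures how far the lines must travel.

\begin{definition}[Arrival, reach]\label{def:reach}
The flow \emph{arrives} if it stays in the ball $|\Delta|\le m$ and converges to a point with $|\Delta|\le1/k$. The \emph{reach}
$\mathcal R$ is the supremum of all $R$ such that the flow arrives from every start with $|\Delta(0)|\le R$.
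\end{definition}

\noindent After arrival, every model line is within $k^{-1/2}$ steps of $t\cdot\alpha^\ast$.

\paragraph{Conventions.} \emph{With high probability} (w.h.p.) means with probability tending to $1$ as $k\to\infty$, uniformly in
$m$. The events involved depend only on $(t_i,\xi_i,a_i)_{i\le m}$, so each statement holds for all admissible $\alpha^\ast$ and all
phases at once. The constants $c,C>0$ depend only on $b$ and may change from line to line. We abbreviate $\eta=k\ln m/m$.

\section{Gradient structure and reach of coupled lines}
\label{sec:theory}

Sections~\ref{sec:overlaps} and~\ref{sec:offsets} describe the gain and its mean. Sections~\ref{sec:reach} and~\ref{sec:barrier}
bound the reach from both sides, and Section~\ref{sec:exact} removes the offsets.

\subsection{The gain as a sum of squared overlaps}
\label{sec:overlaps}

Let
\begin{equation}\label{eq:G}
  \varphi(u)=\sinc^2(\pi u)=\int_{-1}^1(1-|\sigma|)\cos(2\pi\sigma u)\,d\sigma,\qquad
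  G(\Delta)=\frac1m\sum_{i=1}^ma_i\,\varphi(t_i\cdot\Delta+\xi_i).
\end{equation}

\begin{lemma}[Widely spaced lines]\label{lem:reduce}
W.h.p., $\|h\|^2=1+o(1)$, and on the ball $|\Delta|\le m$ the gain is real-analytic and satisfies
\[
  |\Gamma-G|\le Ck/m^2,\qquad|\nabla\Gamma-\nabla G|\le Ck^{3/2}/m^2 .
\]
The same holds if all offsets are zero.
\end{lemma}

\noindent\emph{Proof sketch.} The matrices of overlaps are diagonal up to terms of norm $O(k/g)$ (proof in Appendix~\ref{app:main}).

\medskip
Thus $\Gamma$ is the $R^2$ of the fit up to a factor $1+o(1)$, and $G$ is its limit for isolated lines. If each line had its own
frequency parameter, the terms of $G$ would evolve separately. By Proposition~2(a) of \citet{poppel}, a line that starts more than
one step from its target would then never come closer than one step.

\subsection{Offsets remove the side lobes on average}
\label{sec:offsets}

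Let $\psi(u)=\E\varphi(u+\xi)$, and let $w(u)=\min\{u^2,u^{-2}\}$ with $w(0)=0$.

\begin{lemma}[Mean overlap]\label{lem:mean}
The function $\psi$ is smooth and even, $\psi''(0)<0$, and for all $u$,
\[
  -u\,\psi'(u)\ge c\,w(u),\qquad|\psi'''(u)|\le C\min\{|u|,|u|^{-3}\}.
\]
\end{lemma}

\noindent\emph{Proof sketch.} Averaging $\varphi$ over one step gives a function that is non-increasing on $[0,\infty)$, and the blur
makes the decrease strict (proof in Appendix~\ref{app:main}).

\medskip
The mean gain $\E\psi(t\cdot\Delta)$ therefore decreases along every ray from the origin. The reach is decided by how far a sum of
$m$ terms retains this property.

\subsection{The reach of coupled lines}
\label{sec:reach}

\begin{proposition}[Reach of coupled lines]\label{prop:reach}
There is $c_0>0$ such that, for the target of Definition~\ref{def:target}, w.h.p.\ the flow arrives from every start with
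\[
  |\Delta(0)|\le R_0:=c_0\sqrt{\frac{m}{\sqrt k+\ln m}} .
\]
Its limit satisfies $|\Delta|\le C\sqrt\eta$ and $\Gamma=\psi(0)+o(1)$.
\end{proposition}

\noindent\emph{Proof sketch.} The variance of each term of the radial derivative is bounded by a constant times the size of its mean.
The gradient therefore points inward wherever this mean exceeds $C\eta$, which covers radii up to $c\sqrt{m/(k\ln m)}$. Farther out,
the mean can be smaller only if the numbers $|\Delta_j|$ form tight, widely separated clusters. A weaker pull forces a simpler cluster
pattern, and simple patterns are few. At such points we differentiate along the vector of cluster means instead of along $\Delta$.
This excludes stationary points, and an energy estimate keeps the flow from escaping (proof in Appendix~\ref{app:main}).

\medskip
For example, start on the ternary grid $2m^2(1,3,\dots,3^{k-1})$. Every $\alpha^\ast$ within distance $R_0$ of this start is
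admissible, and the flow finds it.

\subsection{A barrier at the same scale}
\label{sec:barrier}

\begin{proposition}[Barrier]\label{prop:barrier}
For the target of Definition~\ref{def:target}, w.h.p.\ there is a compact set $Z$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item On $Z$ we have $c\,m^{1/2}k^{-1/4}\le|\Delta|\le Cm^{1/2}k^{-1/4}$ and $\Gamma\le Ck^{-1/2}$.
\item The interior of $Z$ contains a local minimum of the loss, and the flow from a non-empty open set of starts in $Z$ never
  leaves $Z$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof sketch.} Take $\Delta=yn$ with $n\in\{\pm1\}^k$. About $m/\sqrt k$ lines have $t_i\cdot n=0$. They sit near
their targets and hold $\Delta$ close to this ray. About as many have $t_i\cdot n=\pm1$ and lie $y$ steps from their targets. Their
side lobes cancel up to a relative ripple of $(m/\sqrt k)^{-1/2}$, which is larger by a factor $\sqrt k$ for the worst $n$. This
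ripple exceeds the relative slope $1/y$ of the mean once $y$ is of order $m^{1/2}k^{-3/4}$, and $|\Delta|=y\sqrt k$ (proof in
Appendix~\ref{app:main}).

\begin{corollary}[Square-root law]\label{cor:law}
For the target of Definition~\ref{def:target}, w.h.p.
\[
  c\,\frac{m^{1/2}k^{-1/4}}{\sqrt{1+\ln m/\sqrt k}}\;\le\;\mathcal R\;\le\;C\,m^{1/2}k^{-1/4}.
\]
In particular, $\mathcal R=\Theta(m^{1/2}k^{-1/4})$ for $k^{15}\le m\le e^{\sqrt k}$, and $\mathcal R=m^{1/2-o(1)}$ for
$m=\lfloor1.5^k\rfloor$.
\end{corollary}

\noindent This combines the two propositions. Since $\ln m\le k$, the two sides always differ by a factor $O((\ln m)^{1/4})$.

\subsection{Targets without offsets}
\label{sec:exact}

\begin{proposition}[Exactly placeable targets]\label{prop:exact}
Set all offsets in Definition~\ref{def:target} to zero. Then w.h.p.:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $\mathcal R<2$;
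\item the flow arrives from every start with $\max_j|\Delta_j(0)|\le\frac12$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof sketch.} If only one prefactor is wrong, all displaced lines are equally far from their targets and their side
lobes add. On the cube, every partial derivative of the mean gain points inward (proof in Appendix~\ref{app:main}).

\begin{remark}
At a corner of the cube, $t\cdot\Delta$ has standard deviation $\sqrt{k/8}$. Shared prefactors thus carry lines across many side
lobes even without offsets. The offsets are what makes this work in every direction.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{What coupling adds.} Shared prefactors cannot absorb $m\gg k$ independent offsets, and the final $R^2$ is
$\psi(0)+o(1)$, about $0.77$ for a small blur. The same offsets, however, cancel the side lobes. Coupling therefore costs accuracy
near the target and gains reach far from it. This is not a quantum advantage, since a classical model with frequencies tied in the
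same way has the same loss.

\paragraph{Limitations.} The amplitudes are free and at their best response, whereas a circuit restricts them and trains them
jointly with the prefactors. The lines are widely spaced, so the grid with spacing one step is not covered. The proofs use the laws
of Definition~\ref{def:target}. In particular, for $b=0$ the slope $\psi'$ vanishes at $\frac32,\frac52,\dots$ and
Lemma~\ref{lem:mean} fails. The conditions $m\ge k^{15}$ and $g=m^2$ are not optimised, and the results are asymptotic; they make no
prediction for circuits with a few gates.

\paragraph{Conclusion.} The one-step reach is a property of a single line. For widely spaced lines with random offsets, sharing
prefactors raises it to about $m^{1/2}k^{-1/4}$ steps, and no further. We do not know whether the term $\ln m$ in
Proposition~\ref{prop:reach} can be removed. We also do not know how much farther a typical start, rather than the worst one, can be
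from the target.

\appendix
\section{Proofs}
\label{app:proofs}

Section~\ref{app:tools} collects auxiliary results, and Section~\ref{app:main} proves the statements of Section~\ref{sec:theory} in
order. Throughout, $k$ is sufficiently large, and $t$ is a random digit vector as in Definition~\ref{def:target}.

\subsection{Auxiliary results}
\label{app:tools}

The integral in Eq.~\eqref{eq:G} shows that all derivatives of $\varphi$ are bounded. Together with the formula
$\varphi(u)=(1-\cos2\pi u)/(2\pi^2u^2)$, this gives
\begin{equation}\label{eq:decay}
  |\varphi^{(j)}(u)|\le C/(1+u^2)\qquad(0\le j\le3).
\end{equation}
We use the following known facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=2pt]
\item \emph{Bernstein's inequality.} Let $Y_1,\dots,Y_m$ be i.i.d.\ with $|Y_i|\le B$ and $\E Y_i^2\le B^2D$. For $\varepsilon,x>0$,
  with probability at least $1-2e^{-x}$, their average is within $B(\varepsilon D+C_\varepsilon x/m)$ of its mean.
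\item \emph{Bernoulli processes}~\citep[Chapter~5]{talagrand}. Let $x_1,\dots,x_N\in\R^m$ have pairwise distances at least $d$, and let
  $\|x_p\|_\infty\le B$ and $|x_p|\le d'$. For a uniformly random $\epsilon\in\{\pm1\}^m$ put $X=\max_p\epsilon\cdot x_p$. Then
  $\E X\ge c\min\{d\sqrt{\ln N},\,d^2/B\}$ and $\Prob(|X-\E X|\ge z)\le Ce^{-cz^2/d'^2}$, with absolute constants.
\item \emph{Convergence}~\citep{lojasiewicz}. A gradient trajectory of a real-analytic function that stays in a compact subset of the
  domain converges to a stationary point.
\end{enumerate}

\noindent We also use an elementary \emph{trap criterion}. Suppose that $Z$ is compact and $\max_Z\Gamma>\max_{\partial Z}\Gamma$.
Then $\Gamma$ has a local maximum in the interior of $Z$. Since $\Gamma$ does not decrease along the flow, the flow never leaves the
non-empty open set $\{\Delta\in Z:\Gamma(\Delta)>\max_{\partial Z}\Gamma\}$.

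The strength of the mean pull is measured by $D(v)=\E\,w(t\cdot v)$.

\begin{lemma}[Size of the mean pull]\label{lem:pull}
Let $v\in\R^k\setminus\{0\}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $D(v)\ge c\,w(|v|)$.
\item If $z>0$ is one of the numbers $|v_i|$ or $|v_i\pm v_j|$ with $i\ne j$, then $D(v)\ge c\min\{z^3,1/z\}/|v|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $w(\lambda u)\ge w(u)/16$ for $\frac14\le\lambda\le4$.

(a) We have $\E(t\cdot v)^2=|v|^2/2$ and $\E(t\cdot v)^4\le3|v|^4/4$. By the Paley--Zygmund inequality, $|t\cdot v|\ge|v|/2$ with
probability at least $\frac1{12}$. By Chebyshev's inequality, $|t\cdot v|>4|v|$ with probability at most $\frac1{32}$. Hence
$w(t\cdot v)\ge w(|v|)/16$ with probability at least $\frac1{20}$.

(b) With probability at least $\frac1{16}$, the one or two coordinates that define $z$ contribute exactly $\pm z$ to $t\cdot v$. The
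other coordinates contribute an independent sum. A digit is distributed as the difference of two fair bits, so this sum has the law of
$Y-Y'$, where $Y,Y'$ are i.i.d.\ with variance at most $|v|^2/4$. With probability at least $\frac34$, $Y$ lies within $|v|$ of its
mean. This range is covered by at most $8|v|/z+1\le10|v|/z$ disjoint intervals of length $z/4$. By the Cauchy--Schwarz inequality, $Y$
and $Y'$ lie in the same interval with probability at least $(3/4)^2z/(10|v|)$. So $|t\cdot v|\in[3z/4,5z/4]$ with probability at
least $cz/|v|$. Finally, $z\,w(z)=\min\{z^3,1/z\}$.
\end{proof}

For $v,\delta\in\R^k$ define
\[
  P(v,\delta)=-v\cdot\nabla G(v+\delta)=-\frac1m\sum_ia_i\,(t_i\cdot v)\,\varphi'(t_i\cdot v+t_i\cdot\delta+\xi_i),\qquad\bar P=\E P .
\]
For $n\in\Z^k\setminus\{0\}$, let $F_n$ be the subspace of all $v$ with $v_j=\sign(n_j)\lambda_{|n_j|}$ for some real numbers
$\lambda_0,\lambda_1,\dots$, where $\sign0=0$. Its dimension is the number of distinct non-zero values $|n_j|$, which is at most $|n|$.

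\begin{lemma}[Uniform estimates]\label{lem:uniform}
There are $c_1,C_1>0$ such that w.h.p.\ the following hold for all $v$ with $|v|\le m$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $P(v,0)\ge c_1D(v)-C_1\eta$.
\item $P(v,0)\ge c_1D(v)-C_1|n|(\sqrt k+\ln m)/m$ for every $n\in\Z^k\setminus\{0\}$ with $v\in F_n$.
\item $|(P-\bar P)(v,\delta)-(P-\bar P)(v,0)|\le C_1(D(v)+\eta)/k$ whenever $\|\delta\|_1\le1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:decay}, the $i$-th term of $P(v,0)$ is at most $C\sqrt{w(t_i\cdot v)}\le C$ in absolute value. Its second moment is
therefore at most $CD(v)$. By Lemma~\ref{lem:mean}, its mean is at least $cD(v)$. Apply (F1) with a small fixed $\varepsilon$. For each
fixed $v$, with probability at least $1-2e^{-x}$,
\[
  P(v,0)\ge c_1D(v)-Cx/m .
\]
By Eq.~\eqref{eq:decay}, the functions $P$, $\bar P$ and $D$ are $C\sqrt k$-Lipschitz for $\|\delta\|_1\le1/k$. Passing to an
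$m^{-2}$-net thus changes them by at most $1/m$. In a subspace of dimension $r$, any subset of a ball of radius $2m$ has such a net
with at most $(Cm^3)^r$ points. Taking $r=k$ and $x=Ck\ln m$ proves (a).

For (b), take $r=\dim F_n\le|n|$ and $x=r\ln(Cm^3)+7\sqrt k\,|n|$. The total failure probability is at most
$2\sum_{n\ne0}e^{-7\sqrt k|n|}$. For $\rho>0$ and $\lambda=\sqrt k/\rho$,
\[
  \#\{n\in\Z^k:|n|\le\rho\}\le e^{\lambda\rho^2}\Bigl(\sum_{j\in\Z}e^{-\lambda j^2}\Bigr)^k
  \le e^{\lambda\rho^2}(1+2/\lambda)^k\le e^{3\rho\sqrt k}.
\]
Grouping the vectors by $l=\lfloor|n|\rfloor$ bounds the failure probability by $2\sum_{l\ge1}e^{(3(l+1)-7l)\sqrt k}=o(1)$.

For (c), we have $|t_i\cdot\delta|\le1/k$. Hence the $i$-th term of $P(v,\delta)-P(v,0)$ is at most $(C/k)\sqrt{w(t_i\cdot v)}$ in
absolute value. Apply (F1) with $B=C/k$, $\varepsilon=1$ and $x=Ck\ln m$ on a net for the pairs $(v,\delta)$. The error from the net
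is $O(1/m)=O(\eta/k)$.
\end{proof}

\begin{lemma}[An inward direction]\label{lem:inward}
If $C_0$ is large enough and $c_0$ is small enough, then w.h.p.\ the following holds. For every $\Delta$ with
$C_0\sqrt\eta\le|\Delta|\le2R_0$ there is $v$ with $|v-\Delta|\le1/k$ and
\[
  -v\cdot\nabla\Gamma(\Delta)\ge c\,w(|\Delta|).
\]
\end{lemma}

\begin{proof}
In this range $|\Delta|\le\sqrt m$ and $w(|\Delta|)\ge1/m$. By Lemma~\ref{lem:reduce}, replacing $\Gamma$ by $G$ changes the left-hand
side by at most $Ck^{3/2}m^{-3/2}=o(1/m)$. It therefore suffices to bound $P(v,\Delta-v)$ from below. Let $K=2C_1/c_1$.

If $D(\Delta)\ge K\eta$, take $v=\Delta$. Lemmas~\ref{lem:uniform}(a) and~\ref{lem:pull}(a) give
$P(\Delta,0)\ge c_1D(\Delta)/2\ge c\,w(|\Delta|)$. For large $C_0$, this case contains all $\Delta$ with
$C_0\sqrt\eta\le|\Delta|\le1$. From now on, let $|\Delta|\ge1$ and $D(\Delta)<K\eta$.

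\emph{Clusters.} Let $z>0$ be the distance between two of the numbers $0,|\Delta_1|,\dots,|\Delta_k|$. By Lemma~\ref{lem:pull}(b) and
$m\ge k^{15}$,
\[
  \min\{z^3,1/z\}\le C|\Delta|\eta\le Ck\ln m/\sqrt m\le k^{-6}.
\]
So $z\le k^{-2}$ or $z\ge3$. The numbers thus split into clusters of diameter at most $k^{-2}$ that are at least $3$ apart. Put
$v_j=0$ if $|\Delta_j|$ is in the cluster of $0$. Otherwise, let $v_j$ be $\sign(\Delta_j)$ times the average of the $|\Delta_i|$ over
the indices $i$ in the cluster of $j$. Then $\delta=\Delta-v$ satisfies $|\delta|\le\|\delta\|_1\le1/k$, and
$|\Delta|/2\le|v|\le2|\Delta|$.

\emph{The pull at $v$.} Let $0=\lambda_0<\lambda_1<\dots<\lambda_r$ be the distinct values among $0,|v_1|,\dots,|v_k|$. Set
$n_j=l\sign(v_j)$ if $|v_j|=\lambda_l$. Then $n\ne0$ and $v\in F_n$. Each difference $z=\lambda_l-\lambda_{l-1}$ is at least $3$, so
Lemma~\ref{lem:pull}(b), applied to $v$, gives $z\ge c/(|v|D(v))$. Hence $|v_j|\ge c|n_j|/(|v|D(v))$ for all $j$, and
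\[
  |n|\le C|v|^2D(v)\le CR_0^2D(v).
\]
By Lemma~\ref{lem:uniform}(b) and the definition of $R_0$, for small $c_0$,
\begin{equation}\label{eq:atv}
  P(v,0)\ge(c_1-Cc_0^2)D(v)\ge c_1D(v)/2 .
\end{equation}

\emph{From $v$ to $\Delta$.} Write $u=t\cdot v$ and $s=t\cdot\delta$, so that $|s|\le1/k$ and $u+s=t\cdot\Delta$. We claim that
$\E[s\mid u]=0$. If $v_j=0$, then $t_j$ is independent of $u$ and has mean zero. Within any other cluster, the variables
$\sign(\Delta_j)t_j$ are exchangeable given $u$, so they have the same conditional mean. Their coefficients $\sign(\Delta_j)\delta_j$
in $s$ sum to zero. This proves the claim.

By Taylor's theorem, for some $s'$ with $|s'|\le|s|$,
\[
  u\psi'(u+s)-u\psi'(u)=us\,\psi''(u)+\tfrac12us^2\psi'''(u+s').
\]
The first term on the right has mean zero by the claim. We bound the second with Lemma~\ref{lem:mean}. If $|u|>1$, it is at most
$Ck^{-2}w(u)$ in absolute value. If $|u|\le1$, it is at most
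\[
  Ck^{-2}|u|(|u|+|s|)\le Ck^{-2}\bigl(u^2+(u+s)^2\bigr)\le Ck^{-2}\bigl(w(u)+w(u+s)\bigr).
\]
Therefore $|\bar P(v,\delta)-\bar P(v,0)|\le Ck^{-2}(D(v)+K\eta)$. Together with Lemma~\ref{lem:uniform}(c) and Eq.~\eqref{eq:atv},
this gives
\[
  P(v,\delta)\ge c_1D(v)/4-C\eta/k .
\]
Here $D(v)\ge c/|\Delta|^2$ by Lemma~\ref{lem:pull}(a), while $\eta/k=\ln m/m\le c_0^2/R_0^2\le4c_0^2/|\Delta|^2$. For small $c_0$ we
obtain $P(v,\delta)\ge c/|\Delta|^2=c\,w(|\Delta|)$.
\end{proof}

The last auxiliary result provides the ripple for the barrier. For $j\in\Z$, let $f(j)=j^{-2}$ if $j$ is odd and $f(j)=0$ otherwise.
For $n\in\{\pm1\}^k$ put
\[
  W_n(\delta)=\frac1m\sum_ia_i\,f(t_i\cdot n)\cos2\pi(t_i\cdot\delta+\xi_i).
\]
A sum of $l$ digits has the law of $\mathrm{Bin}(2l,\frac12)-l$. Each of its point probabilities is at most $C/\sqrt l$, and those at
$0$ and $\pm1$ are at least $c/\sqrt l$.

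\begin{lemma}[A large ripple]\label{lem:ripple}
There is $c_2>0$ such that w.h.p.\ $\max_{n\in\{\pm1\}^k}W_n(0)\ge c_2k^{1/4}m^{-1/2}$.
\end{lemma}

\begin{proof}
For fixed $n$, Hoeffding's inequality shows that at most a fraction $2e^{-k/8}$ of all sign vectors $n'$ have $|n\cdot n'|>k/2$. A
greedy choice thus gives a set $\mathcal C$ of at least $e^{k/8}/2$ sign vectors with $|n\cdot n'|\le k/2$ for distinct members.

For such a pair, $t\cdot n=U+V$ and $t\cdot n'=U-V$, where $U$ and $V$ are independent and each is distributed as a sum of at least
$k/4$ digits. Every value of the pair $(t\cdot n,t\cdot n')$ therefore has probability at most $C/k$. As $f$ is summable,
$\E f(t\cdot n)f(t\cdot n')\le C/k$. On the other hand, $\E f(t\cdot n)^2$ lies between $ck^{-1/2}$ and $Ck^{-1/2}$.

The offset $\xi_i$ is uniform modulo $1$. So $\cos2\pi\xi_i$ has second moment $\frac12$, and its sign $\epsilon_i$ is uniform and
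independent of $(|\cos2\pi\xi_i|,t_i,a_i)$. Define $x_n\in\R^m$ by $x_{n,i}=a_if(t_i\cdot n)|\cos2\pi\xi_i|$. Then
$mW_n(0)=\epsilon\cdot x_n$ and $\|x_n\|_\infty\le3$. By Hoeffding's inequality, w.h.p.\ all the numbers $|x_n|^2$ and $|x_n-x_{n'}|^2$
are within $C\sqrt{mk}=o(mk^{-1/2})$ of their means. Hence, for distinct $n,n'\in\mathcal C$,
\[
  |x_n-x_{n'}|^2\ge cmk^{-1/2},\qquad|x_n|^2\le Cmk^{-1/2}.
\]
Condition on the vectors $x_n$ and apply (F2). The maximum of $\epsilon\cdot x_n$ over $\mathcal C$ has mean at least
$cm^{1/2}k^{1/4}$. It falls below half of this bound with probability at most $Ce^{-ck}$.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:theory}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The $2m$ vectors $\pm t_i$ are distinct and non-zero, except with probability at most $m^2(3/8)^k+m2^{-k}=o(1)$. On this event write
$h=\sum_th_te^{i\omega_tx}$, where $\omega_{\pm t_i}=\pm\omega_i$ and $|h_{\pm t_i}|^2=a_i/(2m)$. For all other $t$, put $h_t=0$ and
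$\omega_t=t\cdot\alpha^\ast$. The vector $\mathbf h=(h_t)$ has $|\mathbf h|^2=\frac1m\sum_ia_i\le3$.

Let $\nu_t=t\cdot(\alpha^\ast+\Delta)$, $M_{tt'}=\sinc(\pi(\nu_t-\nu_{t'}))$ and $N_{tt'}=\sinc(\pi(\nu_t-\omega_{t'}))$. Whenever $M$
is invertible, the normal equations give
\[
  \Gamma=(N\mathbf h)^\ast M^{-1}(N\mathbf h).
\]
Order the digit vectors by $t\cdot\alpha^\ast$. If $t$ and $t'$ are $j\ge1$ places apart and $|\Delta|\le m$, then $|\nu_t-\nu_{t'}|$
and $|\nu_t-\omega_{t'}|$ are at least $jg-2\sqrt k\,m-1\ge jg/2$. We have $|\sinc z|\le1/|z|$, $|\sinc'z|\le2/|z|$ and
$\sum_{j\le3^k}1/j\le Ck$. Bounding operator norms by row and column sums, the off-diagonal parts of $M$ and $N$ have norm at most
$Ck/g$. Their derivatives in any unit direction of $\Delta$ have norm at most $Ck^{3/2}/g$.

The diagonal part of $M$ is the identity, so $M$ is invertible and $\Gamma$ is real-analytic. The diagonal part $\Lambda$ of $N$ has
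norm at most $1$, and its directional derivatives have norm at most $C\sqrt k$. Since $|\Lambda\mathbf h|^2=G$, both estimates follow.
The same bound for the overlaps among the $\omega_t$ gives $\|h\|^2=|\mathbf h|^2+O(k/g)$, which is $1+o(1)$ w.h.p. The only property
of the offsets used is $|\xi_i|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $\psi_0(u)=\int_{u-1/2}^{u+1/2}\varphi$, so that $\psi(u)=\frac1{2b}\int_{u-b}^{u+b}\psi_0$. Both functions are smooth and even, and
\[
  \psi_0'(u)=\varphi(u+\tfrac12)-\varphi(u-\tfrac12)=-\frac{2u\cos^2\pi u}{\pi^2(u^2-\frac14)^2}.
\]
On $(0,\infty)$ this is non-positive, with isolated zeros. As $\psi_0'$ is odd,
\[
  \psi'(u)=\frac1{2b}\int_{|u-b|}^{u+b}\psi_0'<0\quad(u>0),\qquad\psi''(0)=\psi_0'(b)/b<0 .
\]
By continuity, $-u\psi'(u)\ge c\,w(u)$ on $[0,2]$. For $u\ge2$,
\[
  -\psi'(u)\ge cu^{-3}\int_{u-b}^{u+b}\cos^2\pi z\,dz\ge cu^{-3}.
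\]
By the formula for $\psi_0'$, its second derivative is $O(|u|^{-3})$ at infinity, and hence so is $\psi'''$. Finally, $\psi'''$ is
smooth and odd, so it is $O(|u|)$ near zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
Work on the events of Lemmas~\ref{lem:reduce} and~\ref{lem:inward}, and let $\rho=|\Delta|$. While $1\le\rho\le2R_0$, the vector $v$ of
Lemma~\ref{lem:inward} gives
\[
  \rho\dot\rho=v\cdot\nabla\Gamma+(\Delta-v)\cdot\nabla\Gamma\le-\frac c{\rho^2}+\frac{|\nabla\Gamma|}k\le\frac{\rho^2|\nabla\Gamma|^2}{4ck^2}.
\]
Along the flow $\dot\Gamma=|\nabla\Gamma|^2$, so $\frac d{d\tau}\ln\rho\le\dot\Gamma/(4ck^2)$. Moreover $0\le\Gamma\le4$ on the ball
$|\Delta|\le m$. A passage from $\rho=R_0$ to $\rho=2R_0$ would thus imply $\ln2\le1/(ck^2)$, which is false for large $k$.

The flow therefore stays in the ball of radius $2R_0$. By (F3) it converges to a stationary point, and by Lemma~\ref{lem:inward} this
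point has $|\Delta|<C_0\sqrt\eta\le1/k$. As $G$ is $C\sqrt k$-Lipschitz, the gain there is $G(0)+o(1)$, which is $\psi(0)+o(1)$ w.h.p.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
For $n\in\{\pm1\}^k$, write $S_i=t_i\cdot n$ and
\[
  H_n(\delta)=\frac1m\sum_{i:S_i=0}a_i\,\varphi(t_i\cdot\delta+\xi_i),\qquad B_n=\frac1m\sum_{i:S_i\ne0}\frac{a_i}{S_i^2}.
\]
Consider $B_n$, $\frac1m\sum_{i:S_i=0}a_i$, and the entries of $\nabla W_n(0)$, $\nabla H_n(0)$ and $\nabla^2H_n(0)$. Each is an
average of bounded i.i.d.\ variables, and there are $O(k^22^k)$ of them. By Hoeffding's inequality, w.h.p.\ all of them are within
$C\sqrt{k/m}$ of their means. The mean of $\nabla W_n(0)$ vanishes because $\xi_i$ is uniform modulo $1$. The mean of $\nabla H_n(0)$
vanishes because $\psi'(0)=0$. Thus, for every $n$ and $\delta$,
\begin{equation}\label{eq:hoeffding}
\begin{gathered}
  B_n+H_n(\delta)\le Ck^{-1/2},\qquad|\nabla W_n(0)|+|\nabla H_n(0)|\le Ckm^{-1/2},\\
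  \bigl\|\nabla^2H_n(0)-\psi''(0)\,\E\bigl[\ind_{\{t\cdot n=0\}}\,tt^{\mathsf T}\bigr]\bigr\|\le Ck^{3/2}m^{-1/2}.
\end{gathered}
\end{equation}

Now fix $n$ with $W_n(0)\ge c_2k^{1/4}m^{-1/2}$, using Lemma~\ref{lem:ripple}. Let $L$ be a large constant, chosen below. Let $y_0$ be
the least element of $\Z+\frac12$ above $Lm^{1/2}k^{-3/4}$, and put
\[
  \varrho=k^2m^{-1/2},\qquad Z=\bigl\{yn+\delta:\ |y-y_0|\le\tfrac12,\ \delta\perp n,\ |\delta|\le\varrho\bigr\}.
\]
On $Z$, the numbers $\theta_i=t_i\cdot\delta+\xi_i$ satisfy $|\theta_i|\le2$. For $S_i\ne0$ we therefore have
$(yS_i+\theta_i)^2=y_0^2S_i^2(1+O(1/y_0))$, and so
\begin{equation}\label{eq:tail}
  G(yn+\delta)=H_n(\delta)+\frac1{2\pi^2y_0^2}\biggl[\frac1m\sum_{i:S_i\ne0}a_i\,\frac{1-\cos2\pi(yS_i+\theta_i)}{S_i^2}
  +O\Bigl(\frac{B_n}{y_0}\Bigr)\biggr].
\end{equation}
The implied constant is absolute. By Eq.~\eqref{eq:hoeffding}, $0\le G(yn+\delta)-H_n(\delta)\le Ck/m$. With Lemma~\ref{lem:reduce},
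this proves (a). For (b), we compare each boundary point of the cylinder $Z$ with another point of $Z$.

\emph{The two ends.} At $y=y_0$ the cosine in Eq.~\eqref{eq:tail} equals $(-1)^{S_i}\cos2\pi\theta_i$. At the integers
$y=y_0\pm\frac12$ it equals $\cos2\pi\theta_i$. The term $H_n(\delta)$ cancels in the difference, which leaves
\[
  G(y_0n+\delta)-G\bigl((y_0\pm\tfrac12)n+\delta\bigr)=\frac{W_n(\delta)+O(B_n/y_0)}{\pi^2y_0^2}.
\]
By Taylor's theorem and Eq.~\eqref{eq:hoeffding},
\[
  |W_n(\delta)-W_n(0)|\le Ckm^{-1/2}\varrho+Ck\varrho^2\le Ck^5/m=o(m^{-1/2}),
  \qquad B_n/y_0\le(C/L)\,k^{1/4}m^{-1/2}.
\]
Fix $L$ so large that the numerator is at least $c_2k^{1/4}m^{-1/2}/2$. The difference is then at least
$ck^{7/4}m^{-3/2}\ge m^{-3/2}$.

\emph{The side.} After a change of signs of the coordinates, $n=(1,\dots,1)$, and the matrix
$\E[\ind_{\{t\cdot n=0\}}tt^{\mathsf T}]$ is invariant under permutations. On $n^\perp$ it therefore acts as multiplication by half the
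mean of $\ind_{\{t\cdot n=0\}}$ times the squared difference of the first two digits. This factor is at least $ck^{-1/2}$, as one sees
from the event that these digits are $1$ and $-1$ and the others sum to zero. Since $\psi''(0)<0$, Taylor's theorem and
Eq.~\eqref{eq:hoeffding} give, for $\delta\perp n$ with $|\delta|=\varrho$,
\[
  H_n(\delta)-H_n(0)\le-ck^{-1/2}\varrho^2+Ckm^{-1/2}\varrho+Ck^{3/2}m^{-1/2}\varrho^2+Ck^{3/2}\varrho^3 .
\]
The first term is $-ck^{7/2}/m$ and the second is $Ck^3/m$. The last two are $O(1/m)$, because $m\ge k^{15}$. Hence
\[
  G(y_0n)-G(yn+\delta)\ge H_n(0)-H_n(\delta)-Ck/m\ge1/m .
\]

We have shown that $\max_ZG\ge\max_{\partial Z}G+m^{-3/2}$. By Lemma~\ref{lem:reduce}, $|\Gamma-G|\le Ck/m^2=o(m^{-3/2})$, so the trap
criterion applies to $Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\bar G(\Delta)=\E\varphi(t\cdot\Delta)$. By Hoeffding's inequality on an $m^{-2}$-net and Lemma~\ref{lem:reduce}, w.h.p.\ $\Gamma$
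and its partial derivatives are within $C\sqrt\eta=o(k^{-6})$ of those of $\bar G$ on the ball $|\Delta|\le k$.

(a) Let $e_1$ be the first coordinate vector, and let $Z=\{ye_1+\delta:1\le y\le\frac74,\ \delta\perp e_1,\ |\delta|\le1/k\}$. With
$s=t\cdot\delta$, on $Z$ we have
\[
  \bar G(ye_1+\delta)=\tfrac12\E\varphi(s)+\tfrac12\E\varphi(y+s)
  =\tfrac12+\tfrac12\varphi(y)+\tfrac18\bigl(\varphi''(0)+\varphi''(y)\bigr)|\delta|^2+O(|\delta|^3).
\]
By Eq.~\eqref{eq:G},
\[
  \varphi''(0)+\varphi''(y)=-4\pi^2\int_{-1}^1(1-|\sigma|)\,\sigma^2(1+\cos2\pi\sigma y)\,d\sigma\le-c\qquad(1\le y\le\tfrac74).
\]
So on the side $|\delta|=1/k$, $\bar G$ is at least $ck^{-2}$ below its value at $ye_1$. Since
$\varphi(\frac32)>\varphi(\frac74)>\varphi(1)$, on both ends it is at least a constant below its value at $\frac32e_1$. The trap
criterion thus applies to $\Gamma$ and $Z$, and $1\le|\Delta|<2$ on $Z$.

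(b) A digit has characteristic function $\cos^2(z/2)$ at $z$. By Eq.~\eqref{eq:G},
$\bar G(\Delta)=\int_{-1}^1(1-|\sigma|)\prod_l\cos^2(\pi\sigma\Delta_l)\,d\sigma$, and hence
\[
  -\sign(\Delta_j)\,\partial_j\bar G=\pi\int_{-1}^1(1-|\sigma|)\,|\sigma|\sin(2\pi|\sigma\Delta_j|)\prod_{l\ne j}\cos^2(\pi\sigma\Delta_l)\,d\sigma .
\]
On the cube $\max_l|\Delta_l|\le\frac12$ the integrand is non-negative. For $|\sigma|\le1/(2\sqrt k)$, the product is at least $c$ and
the sine is at least $4|\sigma\Delta_j|$. The right-hand side is therefore at least $ck^{-3/2}|\Delta_j|$. It follows that
$-\sign(\Delta_j)\,\partial_j\Gamma>0$ at every point of the cube with $|\Delta_j|\ge k^{-2}$. The flow cannot leave the cube, and by
(F3) it converges to a stationary point. There $\max_j|\Delta_j|<k^{-2}$, so $|\Delta|\le1/k$.
\end{proof}

\end{document}
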